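# The Limit of Free Robustness in Weighted Online Bipartite Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Online switching, as in the `LOMAR` algorithm of Li, Yang and Ren, guarantees a fraction $\rho$ of a benchmark's reward in every run, up to an additive constant $B$. A stronger guarantee leaves less room to improve the average reward. In this paper, we determine exactly when the two goals start to conflict for vertex-weighted matching. Against the offline optimum, a guarantee of $\rho$ in every run is compatible with expected competitive ratios approaching the optimal $1-1/e$ if and only if $\rho\le\rho^\star=0.4429\ldots$, where
$$\rho^\star\bigl(2-e^{\rho^\star-1}\bigr)=1-1/e.$$
The impossibility result covers all randomized algorithms, policies that know the input distribution, and edge-weighted matching with or without free disposal. Against a single expert the threshold is $1/2$, and `LOMAR` approaches it. Finally, for $B=0$, we obtain exactly $1-1/e$ in expectation together with $1/(e+1)$ in every run, and show that the latter constant cannot exceed $1/e$.

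## 1 Introduction

Online bipartite matching models the assignment of arriving requests, such as ad impressions, to limited resources. When the resources have weights, two classic algorithms offer different assurances. Greedy collects half of the offline optimum in every run. Perturbed Greedy collects a $1-1/e$ fraction in expectation, which is optimal (Karp et al., 1990; Aggarwal et al., 2011), but the ratio of an individual run can be arbitrarily small.

Li et al. (2023) propose to maximize the average reward subject to a constraint that holds in every run. Their algorithm `LOMAR` overrides a learned policy whenever necessary to retain a fraction $\rho$ of an expert's reward. With Greedy as the expert, this gives $\rho/2$ of the offline optimum. Their experiments show a tradeoff between $\rho$ and the average reward, and they leave bounds on the average reward open. Thus, it is unclear how much of the loss is due to the switching rule and how much is unavoidable.

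In this paper, we find the largest robustness level that is *free*, meaning that it does not lower the best attainable expected competitive ratio.

| Benchmark | Additive slack | Free | Not free |
|---|---|---|---|
| Offline optimum | constant | $\rho\le\rho^\star=0.4429\ldots$ | $\rho>\rho^\star$ |
| One expert, e.g., Greedy | constant | $\rho<1/2$ | $\rho>1/2$ |
| Offline optimum | none | $\rho\le1/(e+1)$ | $\rho>1/e$ |

The first row is our main result. By the second row, the guarantee obtained through `LOMAR` and Greedy is free only up to $1/4$ of the optimum. We raise this to $\rho^\star$ and show that no algorithm can go further. Moreover, as $\rho$ approaches Greedy's guarantee of $1/2$, the entire benefit of randomization disappears.

The key novelty is the lower-bound construction. It forces every nearly optimal algorithm into a state where about a $\rho^\star$ fraction of each weight class is matched, although the past arrivals could have covered almost all of the rest.

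## 2 Related Works

Karp et al. (1990) introduce Ranking and the random triangular instances that limit every algorithm to $1-1/e$. Aggarwal et al. (2011) extend the algorithm to vertex weights, and Devanur et al. (2013) give the threshold analysis that we use. Without weights, Ranking returns a maximal matching, so $\rho=1/2$ is free. For general edge weights with free disposal, the best ratio we know of is $0.6$ (Farhadi and Hajiaghayi, 2026).

The closest work on the algorithmic side is Mihail and Tröbst (2021), who prove concentration for a variant of Perturbed Greedy on each fixed instance. We borrow their idea of bounding scores away from zero, together with their item-removal lemma. A guarantee in every run is a stronger requirement, since it must survive an adversary that observes the decisions (see Ben-David et al., 1994). On the impossibility side, Liang et al. (2022) show that $1-e^{x-1}$ is the only optimal perturbation function for vertex weights. By contrast, our argument constrains arbitrary algorithms.

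Robustness–consistency tradeoffs have been studied for two-stage, multi-stage and fractional matching (Jin and Ma, 2022; Choo et al., 2025; Lindermayr et al., 2026). Their guarantees concern expected or fractional rewards. Constraints on bad runs have been studied for ski rental (Dinitz et al., 2024) and online bidding (Kraakman et al., 2026). We are not aware of an earlier threshold of this kind for weighted matching.

## 3 Problem Formulation

### 3.1 Model

Each offline item $u\in\mathcal U$ has a known weight $w_u\in(0,1]$ and can be matched once. An unknown number of online items arrive sequentially. Each reveals its neighbors and is irrevocably matched to an available neighbor or skipped. After $t$ arrivals, $S_t$ is the set of matched offline items and $R_t=w(S_t)$ is the reward. We drop $t$ when it is clear, and write $\mathrm{OPT}$ for the offline optimum.

This is the special case $w_{uv}\in\{0,w_u\}$ of the model of Li et al. (2023), and free disposal makes no difference in it. Hence, our impossibility results hold in both of their settings. Our algorithms require vertex weights. They handle larger capacities by making copies of items.

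### 3.2 Objective

**Definition 1.** A randomized algorithm is *$(\rho,B)$-robust* if $R\ge\rho\,\mathrm{OPT}-B$ with probability one on every instance. It has *average ratio* $c$ if $\mathbb E[R]\ge c\,\mathrm{OPT}$ on every instance. Robustness *against an expert* $\pi$ is defined with the expert's reward $R^\pi$ in place of $\mathrm{OPT}$.

For $\rho\in[0,1/2]$, our objective is
$$\Gamma(\rho)=\sup\{c:\ \text{for some finite }B,\text{ a }(\rho,B)\text{-robust algorithm has average ratio }c\}.$$
Throughout, we write
$$\gamma=1-\tfrac1e,\qquad q(x)=1-e^{x-1},\qquad Q(x)=\int_0^xq(y)\,dy=x+q(x)-\gamma .$$
The classic results give $1/2\le\Gamma(\rho)\le\gamma$. The function $x(2-e^{x-1})$ increases on $[0,1]$ and equals $\gamma$ at a unique point $\rho^\star\in(0.4429,0.4430)$. Equivalently,
$$Q(\rho^\star)=(1-\rho^\star)\,q(\rho^\star).\tag{1}$$

## 4 Design of Online Switching against the Optimum

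### 4.1 Online Switching

We keep the structure of `LOMAR`, but hedge against the offline optimum directly. Let $\nu_t$ be the maximum weight of a matching between the first $t$ online items, whether matched or not, and the *unmatched* offline items. Define the *exposure* as $H_t=R_t+\nu_t$.

> **Algorithm 1** (parameters $\rho,B,\varepsilon$)
>
> 1. Draw independent uniform $y_u\in[0,1]$, and give each $u$ the score $\sigma_u=w_u(q(y_u)+\varepsilon)$.
> 2. At each arrival, propose the available neighbor with the highest score, or skip if there is none.
> 3. Follow the proposal if the resulting state satisfies $R_t\ge\rho H_t-B$. Otherwise, select the heaviest available neighbor.

We write $\mathrm{PG}_\varepsilon$ for the policy that always follows the proposal. Algorithm 1 needs one maximum-weight matching computation per arrival.

### 4.2 Robustness Constraint

The exposure is a value that the optimum can reach through future arrivals that are useless to the algorithm. This makes the switching condition necessary as well as sufficient.

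**Lemma 4.1.** *The exposure is nondecreasing in $t$. An algorithm is $(\rho,B)$-robust if and only if, on every instance and at every step, with probability one,*
$$R_t\ge\rho H_t-B.\tag{2}$$
*For $\rho\le1/2$, selecting the heaviest available neighbor preserves (2).*

### 4.3 Robustness Analysis

**Theorem 4.2.** *For every $\varepsilon\in(0,0.01]$, there is $B=O(\varepsilon^{-6})$ such that Algorithm 1 with $\rho=\rho^\star$ is $(\rho^\star,B)$-robust and has average ratio $\gamma-2\varepsilon$.*

We show that the expected reward of $\mathrm{PG}_\varepsilon$ exceeds $\rho^\star$ times its expected exposure by a small margin. Consequently, on any fixed instance, the algorithm never switches except with probability $\varepsilon$. All proofs are in the appendix.

## 5 Limits of Free Robustness

We now show that neither another switching rule nor a better policy can improve the constant.

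**Theorem 5.1.** *For every $\rho\in(\rho^\star,1/2]$, there is $\delta_0>0$ such that, for every $B$, no $(\rho,B)$-robust algorithm has average ratio $\gamma-\delta_0$. Hence,*
$$\Gamma(\rho)=1-1/e\quad\Longleftrightarrow\quad\rho\le\rho^\star .$$

The interpretation of (1) is as follows. An optimal algorithm behaves as if a pool of weight-$w$ items, filled to a fraction $x$, had price $wq(x)$. The online items that fill the pool to level $x$ have total price $wQ(x)$ per offline item. We can also connect them to heavier pools already at level $x$, and the algorithm will decline these edges if their price is slightly lower. Covering the unmatched part of a pool in this way uses total price $w(1-x)q(x)$ per offline item. At $x=\rho^\star$ the two amounts agree, so the construction can continue through arbitrarily many weight classes.

The bound also applies to the distributional objective of Li et al. (2023).

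**Corollary 5.1.1.** *For $\rho,\delta_0$ as above and every $B$, there is a finitely supported distribution of instances on which every $(\rho,B)$-robust policy has $\mathbb E[R]\le(\gamma-\delta_0)\mathbb E[\mathrm{OPT}]$, even if it knows the distribution.*

Our $\delta_0$ is very small and serves to locate the threshold. A separate construction shows that the loss eventually becomes as large as possible.

**Theorem 5.2.** *We have $\lim_{\rho\uparrow1/2}\Gamma(\rho)=\Gamma(1/2)=1/2$.*

When only one expert has to be protected against, the threshold is higher.

**Theorem 5.3.**

*(a) For every $\rho<1/2$ and $\varepsilon\in(0,0.01]$, there is $B$ such that, for every expert, `LOMAR` with the policy $\mathrm{PG}_\varepsilon$ is $(\rho,B)$-robust against that expert and has average ratio $\gamma-2\varepsilon$.*

*(b) For every $\rho\in(1/2,1]$, there is $\delta>0$ such that, for every $B$, no algorithm that is $(\rho,B)$-robust against Greedy (with deterministic tie-breaking) has average ratio $\gamma-\delta$.*

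## 6 Robustness without Additive Slack

For $B=0$, even the first decision can violate (2), so concentration does not help. Instead, we remove edges that the analysis of the average reward does not need.

We run $\mathrm{PG}_0$ virtually on a pruned graph. When $v$ arrives, let $g_v(\tau)$ be the expected highest score among its virtually available neighbors of weight greater than $\tau$, with an empty maximum equal to zero. The expectation is over all of the algorithm's randomness, so $g_v$ depends only on the input so far.

> **Algorithm 2** (for each online item $v$)
>
> 1. Set $\tau_v=\inf\{\tau\ge0:g_v(\tau)\le\gamma\tau\}$.
> 2. Keep the edges with $w_u>\tau_v$ and remove those with $w_u<\tau_v$. Keep those with $w_u=\tau_v$ according to one independent coin, biased so that the expected highest score is exactly $\gamma\tau_v$.
> 3. Make the virtual decision. Follow it if it selects an item that is actually available. Otherwise, select the heaviest available neighbor in the original graph, if any.

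The coin exists because $g_v$ is a nonincreasing, right-continuous step function. We do not claim that these expectations can be computed exactly in polynomial time.

**Theorem 6.1.** *Algorithm 2 is $(\frac1{e+1},0)$-robust and has average ratio $1-1/e$. Conversely, for $0<\rho\le1/2$, no $(\rho,0)$-robust algorithm has average ratio greater than $1-\rho$.*

## 7 Conclusion

In this paper, we show that robustness against the offline optimum is free exactly up to $\rho^\star=0.4429\ldots$ for vertex weights, and that the threshold against a single expert is $1/2$.

It remains open to determine $\Gamma$ on $(\rho^\star,1/2)$, to close the gap between $1/(e+1)$ and $1/e$ for $B=0$, and to find corresponding algorithms for general edge weights.

# Appendix

We write $s=\rho^\star$ and $a^+=\max(a,0)$.

## A Proofs of Lemma 4.1 and Theorem 4.2

### A.1 Proof of Lemma 4.1

Matching $u$ adds $w_u$ to $R$ and removes at most $w_u$ from $\nu$, so $H$ is nondecreasing.

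Any matching has weight at most $R_t$ on $S_t$ and at most $\nu_t$ elsewhere. Thus, $\mathrm{OPT}\le H$, and (2) implies robustness.

Conversely, suppose that a set $S$ violating (2) has positive probability after some prefix. For each $u\in S$, append an online item adjacent only to $u$. On this fixed instance, with positive probability, the reward is $w(S)$ while the optimum is at least the exposure of that state. Robustness therefore fails.

Finally, an arrival increases $\nu$ by at most the weight of its heaviest available neighbor, or by zero if there is none. Selecting that neighbor gives $\Delta H\le2\Delta R$, which preserves (2) for $\rho\le1/2$. ∎

### A.2 Properties of the Policy

Fix an input prefix and $\varepsilon\in[0,0.01]$, and run $\mathrm{PG}_\varepsilon$ without switching. Ties have probability zero. Let $\beta_v$ be the score of the item selected by $v$, or zero if it skips. Let $\alpha_u=(w_u-\sigma_u)\mathbf 1\{u\in S\}$. These quantities are nonnegative and sum to $R$. The superscript $-u$ refers to the run with $u$ deleted.

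The following lemma is standard (Devanur et al., 2013; Mihail and Tröbst, 2021).

**Lemma A.1.** *Fix $u$ and all scores other than $\sigma_u$.*

*(a) At every step, the available set consists of the available set of the run without $u$ and at most one extra item $z$, which satisfies $\sigma_z\le\sigma_u$. If $u$ is unmatched, then $z=u$.*

*(b) There is $\theta_u\in[0,1]$ such that, almost surely, $u$ is matched exactly when $y_u<\theta_u$. If $\theta_u<1$, every neighbor $v$ of $u$ has $\beta_v\ge w_u(q(\theta_u)+\varepsilon)$ for all $y_u$.*

*Proof.* Initially $z=u$. The two runs make the same decision unless the original run selects $z$. In that case, the other run skips or selects an item of lower score, which becomes the new extra item. This proves (a), and hence $\beta_v\ge\beta_v^{-u}$.

The runs agree until $u$ is selected. Thus, $u$ is matched exactly when $\sigma_u$ exceeds the minimum of $\beta_v^{-u}$ over its neighbors. Since $\sigma_u$ decreases continuously in $y_u$, (b) follows. ∎

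Consequently,
$$\Pr(u\in S)=\mathbb E[\theta_u],\qquad \mathbb E[\sigma_u\mathbf 1\{u\in S\}]=w_u\mathbb E[Q(\theta_u)+\varepsilon\theta_u].\tag{3}$$
Since $q(1)=0$, every edge $(u,v)$ satisfies
$$\mathbb E[\alpha_u+\beta_v]\ge w_u\mathbb E[\theta_u-Q(\theta_u)-\varepsilon\theta_u+q(\theta_u)]\ge(\gamma-\varepsilon)w_u.\tag{4}$$
Summing over an optimal matching gives $\mathbb E[R]\ge(\gamma-\varepsilon)\mathrm{OPT}$.

### A.3 Expected Exposure

**Lemma A.2.** *On every prefix, $\mathrm{PG}_\varepsilon$ satisfies $\mathbb E[R]\ge(s+\varepsilon/40)\,\mathbb E[H]$.*

*Proof.* Set
$$K=\frac{1-s}{s}>1.257,\qquad \mu=\frac{K+1}{2-(1+s)e^{s-1}}\in(1.92,1.93).$$
By Lemma A.1(b), an edge $(u,v)$ with $u\notin S$ satisfies
$$w_u\le\mu\beta_v+w_u\bigl(1-\mu q(\theta_u)-\mu\varepsilon\bigr)^+.$$
Sum this over a matching attaining $\nu$, and enlarge the sums to all $v$ and all $u\notin S$. By (3),
$$\mathbb E[\nu]\le\sum_uw_u\mathbb E[\psi(\theta_u)],\qquad 
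\psi(x)=\mu\bigl(Q(x)+\varepsilon x\bigr)+(1-x)\bigl(1-\mu q(x)-\mu\varepsilon\bigr)^+ .$$
We claim that $\psi(x)\le(K-0.16\varepsilon)x$ on $[0,1]$.

If the positive part vanishes, then $Q(x)\le\gamma x$ gives $\psi(x)\le\mu(\gamma+\varepsilon)x\le1.24x$, which suffices.

Otherwise, consider
$$\Phi(x)=Kx-\mu Q(x)-(1-x)(1-\mu q(x)).$$
Equation (1) gives $\Phi(s)=0$. Moreover,
$$\Phi'(x)=K+1-\mu\bigl(2-(1+x)e^{x-1}\bigr),\qquad \Phi''(x)=\mu(2+x)e^{x-1}>1.4.$$
Thus, $\Phi'(s)=0$ and $\Phi(x)\ge0.7(x-s)^2$. It follows that
$$Kx-\psi(x)=\Phi(x)+\mu\varepsilon(1-2x)\ge\mu\varepsilon(1-2s)-\frac{\mu^2\varepsilon^2}{0.7}\ge0.16\varepsilon,$$
which proves the claim.

Therefore, $\mathbb E[H]\le(1/s-0.16\varepsilon)\mathbb E[R]$. The lemma follows because $0.16s^2>1/40$. ∎

### A.4 Probability of Switching

Now let $\varepsilon>0$. We use the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1). For a bounded function $f$ of independent variables $(y_u)$ and bounded functions $f_u$ not depending on $y_u$, it states that $\mathrm{Var}(f)\le\sum_u\mathbb E[(f-f_u)^2]$.

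The extra item in Lemma A.1(a) has $\varepsilon w_z\le\sigma_z\le w_u$. Putting $w_z=0$ if there is none, we have
$$R-R^{-u}=w_u-w_z,\qquad 0\le\nu-\nu^{-u}\le w_z.$$
Thus, deleting $u$ changes each of $R$ and $H$ by at most $w_u/\varepsilon$. Neither changes unless $u$ is in $S$ or in a fixed matching attaining $\nu$. These items have total weight $H$, and $w_u^2\le w_u$. Hence,
$$\mathrm{Var}(R_t),\ \mathrm{Var}(H_t)\le\varepsilon^{-2}\,\mathbb E[H_t].\tag{5}$$

**Lemma A.3.** *Let $R_t,H_t$ be nonnegative, nondecreasing processes over finitely many steps. Suppose that (5) holds and $\mathbb E[R_t]\ge(\rho+\kappa)\mathbb E[H_t]$ for all $t$, where $\rho\in[0,1]$ and $\kappa\in(0,1]$. Then, for $B>0$,*
$$\Pr(\exists t:R_t<\rho H_t-B)\le\frac{72}{\varepsilon^2\kappa^3B}.$$

*Proof.* Let $\lambda=1+\kappa/2$. For $i\ge0$, group the steps with $B\lambda^i\le\mathbb E[H_t]+B<B\lambda^{i+1}$. Let $t'$ and $t''$ be the first and last steps of a nonempty group.

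A violation in this group implies $R_{t'}-\rho H_{t''}+B<0$. This random variable has mean at least
$$\kappa\bigl(\mathbb E[H_{t'}]+B\bigr)-\mathbb E[H_{t''}-H_{t'}]\ge\kappa B\lambda^i/2$$
and variance at most $4\varepsilon^{-2}B\lambda^{i+1}$. Chebyshev's inequality bounds the probability by $16\lambda^{1-i}/(\varepsilon^2\kappa^2B)$. The sum over $i$ is $32\lambda^2/(\varepsilon^2\kappa^3B)$, and $\lambda\le3/2$. ∎

Take $\kappa=\varepsilon/40$ and $B=72/(\varepsilon\kappa)^3$. Algorithm 1 is robust by Lemma 4.1. By Lemmas A.2 and A.3, it agrees with $\mathrm{PG}_\varepsilon$ throughout with probability at least $1-\varepsilon$. Its expected reward is therefore at least $(\gamma-\varepsilon)\mathrm{OPT}-\varepsilon\,\mathrm{OPT}$. This proves Theorem 4.2. ∎

## B Proof of Theorem 5.1

The key idea is to build the exposed state in finitely many rounds. Each round has an alternative continuation, called its test, on which an algorithm that strays from the intended allocation falls below $\gamma$. We first prove a technical lemma about triangular instances, and then apply the tests inductively.

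### B.1 Sweeps

A *block* is a set of $n$ offline items with a common weight $w$ and a *level* $x\in[0,1]$. The level is a label chosen by the construction.

A *sweep* draws a fresh uniformly random order of the block. For $m=n,\dots,1$, it sends an online item adjacent to the last $m$ items in that order, which we call *live*. This online item has *level* $\ell_m=x+\ln(n/m)$ and *price*
$$L=wq(\ell_m)^+=w\bigl(1-ne^{x-1}/m\bigr)^+.$$
A complete sweep admits a perfect matching to its block.

Let $Z$ consist of the last $\lceil ne^{x-1}\rceil$ items in the order. We bound the algorithm's reward from the block by $w|Z|$ plus a *credit* of $w$ for every match outside $Z$.

**Lemma B.1.** *Conditioned on the history and the selected item, a match made before the sweep starts has expected credit at most $wq(x)$. A match made into the block by an item of the sweep has expected credit at most that item's price. Moreover,*
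$$w|Z|+\sum_{\text{sweep}}L\le wn\bigl(\gamma+Q(x)-xq(x)\bigr)+2.\tag{6}$$

*Proof.* When $m$ items are live, their order is still uniform given the history. Each is outside $Z$ with probability $(1-|Z|/m)^+$. This proves both credit bounds.

With $c=ne^{x-1}$, we have
$$|Z|+\sum_{m=1}^n(1-c/m)^+\le c+2+\int_c^n(1-c/t)\,dt=n-c(1-x)+2.$$
Finally, $n-c(1-x)=n(x+q(x)-xq(x))=n(\gamma+Q(x)-xq(x))$. ∎

### B.2 Construction

**Parameters.** Fix $\rho>s$. For small $\eta>0$ and $\ell\in[0,s)$, define
$$d(\ell)=\Bigl\lfloor\frac1\eta\ln\frac{q(\ell)}{q(s)}\Bigr\rfloor-1,\qquad I_i=\{\ell\in[0,s):d(\ell)=i\},\qquad a_\eta=\sum_{i\ge1}e^{i\eta}|I_i|.$$
Each $I_i$ is an interval, and $|I_i|$ is its length. We have $e^{-2\eta}q(\ell)/q(s)\le e^{\eta d(\ell)}\le e^{-\eta}q(\ell)/q(s)$. Hence, by (1),
$$a_\eta\le 1-s,\qquad \lim_{\eta\to0}a_\eta=Q(s)/q(s)=1-s.$$
Since $\rho(1-s)>(1-\rho)s$, we can choose $\eta$, and then integers $J$ and $k$, such that
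$$\rho\,(J-d(0))\,(1-2^{-k})\,a_\eta>(1-\rho)\,sJ.\tag{7}$$

Set $w_j=e^{-j\eta}$ for $j=1,\dots,J$. Let $\delta>0$ be a small constant, to be fixed later, with $2\delta\le(1-e^{-\eta})w_Jq(s)$. There will be $P=Jk$ rounds. Define their precisions by
$$\delta_P=\delta,\qquad\delta_{r-1}=\delta_r^2\quad(r=P,\dots,1).$$
Finally, let $N\to\infty$. Constants in $O(\cdot)$ depend only on $\eta,J,k$. Terms $o(N)$ may also depend on $\delta$ and $B$. Neither depends on the algorithm.

**Rounds.** Class $j$ has $\lceil N/w_j\rceil$ offline items of weight $w_j$, initially forming one block of level zero. A block is *finished* if its level is $s$. We process classes $1,\dots,J$ in order, spending $k$ rounds on each.

In a round, each unfinished block of the current class receives a *partial sweep*, which sends only the online items of level less than $s$. The block, whose level was $x$, is then split as follows.

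- The offline item that ceases to be live after an online item of level $\ell$ receives the level $x+\delta_r\lfloor(\ell-x)/\delta_r\rfloor$, where $r$ is the round.
- The remaining $\lfloor ne^{x-s}\rfloor$ items receive level $s$.
- Items with the same new level form a new block.

All sizes and levels are deterministic, and the number of blocks is bounded independently of $N$. Let $F_j$ be the union of the finished blocks of class $j$ after its $k$ rounds. Since $e^{-s}>1/2$,
$$w_j|F_j|\ge(1-2^{-k})N-o(N).\tag{8}$$

**Side edges.** Consider an online item $v$ of round $r$, class $j$ and level $\ell$, with price $L_v=w_jq(\ell)$. It has two further kinds of neighbors.

First, it has one *private* offline item. The weight $\omega_v$ of this item is the largest multiple of $\delta_r$ with $\gamma\omega_v\le L_v-\delta_r$. Thus, $\omega_v\in(0,1]$ and
$$L_v-2\delta_r\le\gamma\omega_v\le L_v-\delta_r.\tag{9}$$

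Second, if $1\le d(\ell)<j$, then $v$ is adjacent to all of $F_{j-d(\ell)}$. The choice of $\delta$ gives
$$w_{j-d(\ell)}\,q(s)\le e^{-\eta}L_v\le L_v-\delta_r.\tag{10}$$

All offline items, including the private ones, are announced at the start. There are $O(N)$ offline and online items in total.

**Lemma B.2.** *After any round, the blocks $b$, with weights $w_b$, sizes $n_b$ and levels $x_b$, satisfy*
$$\sum_bw_bn_bQ(x_b)\le\sum_{v\text{ sent so far}}L_v.\tag{11}$$
*For every interval $I\subseteq[0,s)$, the whole construction has at least $|F_j||I|-o(N)$ online items of class $j$ with level in $I$.*

*Proof.* An offline item *traverses* the interval from its old level to its new one. In a partial sweep, associate the online item of index $m$ with $[\ell_m,\ell_{m-1})\cap[0,s)$, where $\ell_0=\infty$. These intervals partition $[x,s)$.

At most $m-1$ offline items traverse any part of the interval of index $m$. The total length traversed inside it is thus at most $(m-1)\ln\frac m{m-1}\le1$, or zero if $m=1$. Integrating the decreasing function $wq$ over all traversals gives (11).

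Every item of $F_j$ traverses all of $I$, so at least $|F_j||I|$ of these intervals meet $I$. In each sweep, all but at most one of the intervals meeting $I$ start in $I$. The number of sweeps is bounded independently of $N$, which gives the second claim. ∎

### B.3 Controlling the Algorithm

Suppose that an algorithm has average ratio $\gamma-\delta_0$. Using the blocks and the matched set after round $r$, define its expected *excess* as
$$X_r=\mathbb E\Bigl[\sum_b\bigl(|S\cap b|-x_bn_b\bigr)^++\#\{\text{matched private items}\}\Bigr].$$
Expectations now include the random orders.

**Lemma B.3.** *For $r=0,\dots,P$, we have $X_r\le O(\delta_rN)+o(N)$.*

*Proof.* We use induction, starting from $X_0=0$. Let $D_r$ be the expected number of matches along side edges in round $r$.

**Step 1: The test bounds $D_r$.** Run the construction through round $r$, and then continue as follows, without further side edges.

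1. Complete the partial sweeps of round $r$, using their original orders.
2. Give a complete sweep to every other block that existed after round $r-1$.
3. Group the private items of round $r$ by weight into blocks of level zero, and give each a complete sweep.

The algorithm's behavior through round $r$ is unaffected by this continuation. Let $\mathcal C$ consist of the blocks that existed after round $r-1$ and the new private blocks. Its size is bounded independently of $N$. Let $V'$ be the set of online items of rounds $1,\dots,r-1$.

The optimum can match every block of $\mathcal C$ to its sweep and every item of $V'$ to its private item. The new private blocks have $Q(0)=0$, so (9) and (11) give
$$\gamma\,\mathrm{OPT}\ge\gamma\sum_{b\in\mathcal C}w_bn_b+\sum_{v\in V'}(L_v-2\delta_{r-1})
\ge\sum_{b\in\mathcal C}w_bn_b\bigl(\gamma+Q(x_b)\bigr)-O(\delta_{r-1}N).\tag{12}$$

We bound the algorithm's reward by Lemma B.1. The credits for matches made before round $r$, together with the full weights of the older matched private items, have expectation at most
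$$\sum_{b\in\mathcal C}w_bq(x_b)x_bn_b+X_{r-1}.$$

Every online item outside $V'$ belongs to exactly one sweep of a block in $\mathcal C$. If it skips or matches into that block, its expected credit is at most its price. If it uses a side edge, it matches into a block whose sweep has not started. By (9), (10) and $q(0)=\gamma$, its expected credit is then at most its price minus $\delta_r$. Summing and applying (6),
$$\mathbb E[R]\le\sum_{b\in\mathcal C}w_bn_b\bigl(\gamma+Q(x_b)\bigr)+X_{r-1}-\delta_rD_r+2|\mathcal C|.\tag{13}$$

By assumption, $\mathbb E[R]\ge\gamma\,\mathbb E[\mathrm{OPT}]-O(\delta_0N)$. Comparing (12) and (13) yields
$$\delta_rD_r\le X_{r-1}+O(\delta_{r-1}N)+o(N).$$
The induction hypothesis and $\delta_{r-1}=\delta_r^2$ now give $D_r\le O(\delta_rN)+o(N)$.

**Step 2: Partial sweeps add little excess.** Consider a block of size $n\ge4$ and level $x$ swept in round $r$. Smaller blocks contribute only $o(N)$ in total. No side edge of this round enters the block.

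Let $f$ be its matched fraction before the sweep. Let $f_m$ be the matched fraction of the $m$ live items just after the decision for the online item of index $m$. That decision raises the fraction by at most $1/m$. Removing a uniformly random live item then changes the fraction by a martingale difference of absolute value at most $1/(m-1)$.

Throughout the partial sweep, $m>n/2$. Thus, every partial sum of these differences has variance $O(1/n)$. Since $\sum_{i=m}^n1/i\le\ln(n/m)+1/m$,
$$\mathbb E[(f_m-\ell_m)^+]\le\mathbb E[(f-x)^+]+O(n^{-1/2}).\tag{14}$$
The same bound holds for the matched fraction of the finished block, with $s$ in place of $\ell_m$.

The item removed at index $m$ is matched with conditional probability $f_m$. Hence, the number of matched items in each unfinished new block differs from the corresponding sum of $f_m$ by a martingale sum of variance at most $n$. Also, each corresponding $\ell_m$ exceeds the new block's level by at most $\delta_r$. By (14), the total expected excess of the new blocks is at most
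$$n\,\mathbb E[(f-x)^+]+\delta_rn+o(N).$$
The first term is the expected excess of the old block.

Each match along a side edge adds at most one to the excess. Therefore,
$$X_r\le X_{r-1}+D_r+O(\delta_rN)+o(N)\le O(\delta_rN)+o(N).$$
There are only $P$ induction steps, so the constants remain independent of $\delta$. ∎

### B.4 Violating Robustness

Consider the state after round $P$. Every level is at most $s$, so
$$\mathbb E[R]\le sJN+X_P+o(N).\tag{15}$$

Let $A_j$ be the number of online items joined to $F_j$ by side edges. For $j\le J-d(0)$, Lemma B.2 and (8) give
$$w_jA_j\ge\sum_{i=1}^{d(0)}e^{i\eta}w_{j+i}|F_{j+i}||I_i|-o(N)\ge(1-2^{-k})a_\eta N-o(N).$$
These groups of online items are disjoint, and each is completely joined to its $F_j$. The number of unmatched items in $F_j$ is at least $(1-s)|F_j|$ minus the excess of its blocks. Using (8) and $a_\eta\le1-s$,
$$\mathbb E[\nu]\ge\sum_jw_j\min\{A_j,(1-s)|F_j|\}-X_P\ge(J-d(0))(1-2^{-k})a_\eta N-X_P-o(N).\tag{16}$$

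If the algorithm is $(\rho,B)$-robust, Lemma 4.1 gives $(1-\rho)\mathbb E[R]\ge\rho\,\mathbb E[\nu]-B$. Substituting (15), (16) and Lemma B.3, we obtain
$$\rho(J-d(0))(1-2^{-k})a_\eta-(1-\rho)sJ\le O(\delta)+o(1).$$
By (7), the left side is a positive constant. Fixing $\delta$ small enough and then taking $N$ large gives a contradiction. The resulting $\delta_0=\delta^{2^P}$ does not depend on $B$. Together with Theorem 4.2, this proves Theorem 5.1. ∎

### B.5 Proof of Corollary 5.1.1

The value of $N$ above can be chosen independently of the algorithm, and the average ratio was used only on the finitely many test instances $G$.

The vectors $(\mathbb E[R(G)])_G$ of $(\rho,B)$-robust algorithms form a convex set, because mixtures of robust algorithms are robust. We have shown that this set is disjoint from
$$\{z:z_G\ge(\gamma-\delta_0)\mathrm{OPT}(G)\text{ for all }G\}.$$
A separating hyperplane has a nonzero, nonnegative normal vector. Normalizing it gives the required distribution. ∎

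## C Proofs of Theorems 5.2 and 5.3

### C.1 Proof of Theorem 5.2

Fix $k\ge2$, let $d_i=k^{-2(k+1-i)}$ for $0\le i\le k$, and suppose that $0\le2(1-2\rho)\le d_0$. Take a pool of $N$ unit-weight items, where $2^k$ divides $N$ and $2B\le d_0N$. Stage $i=1,\dots,k$ has $N2^{-i}$ online items. Each is adjacent to the pool and to two private items of weight $1-d_i$.

After stage $i$, there have been $t_i=N(1-2^{-i})$ arrivals. At least $N2^{-i}$ pool items are unmatched, and every online item has an unmatched private item. Assigning stage $i$ to the pool and the earlier stages to private items shows that $\nu\ge t_i-Nd_{i-1}$.

If $p_i$ items of stage $i$ were matched to private items, then $R\le t_i-d_ip_i$. Since $H\le2N$, condition (2) implies
$$R\ge\nu-2(1-2\rho)N-2B\ge\nu-2d_0N.$$
Hence, $p_i\le3N/k^2$.

Finally, for each pool item, append an online item adjacent only to it. The reward is at most $N(1+3/k)$, whereas
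$$\mathrm{OPT}\ge N+N(1-2^{-k})(1-k^{-2}).$$
The ratio of these bounds tends to $1/2$ as $k\to\infty$. Greedy gives the matching bound $\Gamma(\rho)\ge1/2$. ∎

### C.2 Proof of Theorem 5.3

**Part (a).** Condition on the expert's randomness, if any. Let $S_t^\pi$ be its matched set, and put $H_t^\pi=w(S_t\cup S_t^\pi)$. With $w_{u,\max}=w_u$, `LOMAR` follows a proposal exactly when the resulting state satisfies $R_t\ge\rho H_t^\pi-B$. Theorem 4.1 of Li et al. (2023) states that it achieves $R\ge\rho R^\pi-B$ on every input. It remains to bound the probability of switching.

For $\mathrm{PG}_\varepsilon$ on any prefix, write
$$R=\sum_v\frac{\beta_v}{\gamma+\varepsilon}+\sum_{u\in S}\Bigl(w_u-\frac{\sigma_u}{\gamma+\varepsilon}\Bigr).$$
All terms are nonnegative. Consider an edge $(u,v)$ used by the expert, and condition on all scores except $\sigma_u$. If $\theta_u<1$, Lemma A.1 shows that the terms of $u$ and $v$ have total expectation at least
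$$w_u\Bigl(1+\theta_u-\frac{1+\varepsilon}{\gamma+\varepsilon}\,\theta_u\Bigr)\ge w_u(1-\theta_u).$$
The last bound is trivial if $\theta_u=1$. Summing gives $\mathbb E[R]\ge\mathbb E[w(S^\pi\setminus S)]$, that is, $\mathbb E[R]\ge\frac12\mathbb E[H^\pi]$.

With $S^\pi$ held fixed, deleting $u$ from the policy's run changes each of $R$ and $H^\pi$ by at most $w_u/\varepsilon$, and only if $u\in S$. Thus, (5) holds with $H^\pi$ in place of $H$. Lemma A.3 with $\kappa=1/2-\rho$ and $B=72/(\varepsilon\kappa)^3$ bounds the probability of switching by $\varepsilon$. The average ratio is therefore at least $\gamma-2\varepsilon$.

**Part (b).** Let $a=1-1/(2\rho)>0$. Since $Q(a)<\gamma a$, we can fix an integer $C\ge3$ with $1/(C-1)<\gamma a-Q(a)$. Take $Cn$ unit-weight offline items, and send $n$ online items adjacent to all of them. Greedy matches a set $Y$ of size $n$.

As in Lemma 4.1, appending online items with a single neighbor in $S$ shows that $|S|\ge\rho|S\cup Y|-B$. Since $|S|\le n$, this forces $|S\cap Y|\ge an$ for large $n$.

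Now sweep $Y$ as a block of level $a$. Set aside $n$ uniformly random items outside $Y$, and sweep the other $(C-2)n$ items as a block of level zero. Then $\mathrm{OPT}=Cn$.

An initial match inside $Y$ has expected credit at most $q(a)\le\gamma$. Counting set-aside items at full weight, an initial match outside $Y$ has expected credit at most $\gamma+1/(C-1)$. By (6),
$$\mathbb E[R]\le\gamma Cn-n\Bigl(\gamma a-Q(a)-\frac1{C-1}\Bigr)+4.$$
As $n\to\infty$, the ratio stays below $\gamma$ by a positive amount depending only on $\rho$. ∎

## D Proof of Theorem 6.1

**Average reward.** Let $\alpha,\beta,\theta$ refer to the virtual run, so that $\mathbb E[\beta_v]=\gamma\tau_v$. Conditioned on the pruning coins, this run is $\mathrm{PG}_0$ on a fixed graph. Every edge of the original graph satisfies
$$\mathbb E[\alpha_u]+\mathbb E[\beta_v]\ge\gamma w_u.\tag{17}$$
Indeed, if $w_u>\tau_v$, the edge is always kept and (4) applies. Otherwise, $\mathbb E[\beta_v]$ alone suffices. Every virtually matched offline item is also actually matched, so $\mathbb E[R]\ge\gamma\,\mathrm{OPT}$.

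**Robustness.** Fix one actual run. Let $T$ be its set of unmatched offline items and $r_v$ the reward of $v$ in this run. Expectations below refer to an independent virtual run, with $T$ held fixed.

If $v$ has a neighbor $u\in T$, it either follows a kept edge or selects the heaviest available neighbor. Thus,
$$r_v\ge\min\{\tau_v,w_u\}.\tag{18}$$

Let $V_1$ consist of the online items having a neighbor $u\in T$ with $w_u\ge\tau_v$. Only these items can ever be virtually matched into $T$. By (3),
$$\sum_{v\in V_1}\mathbb E[\beta_v]\ge\sum_{u\in T}w_u\mathbb E[Q(\theta_u)].$$
Concavity gives $Q(x)\ge xQ(1)=x/e$, and hence $\mathbb E[\alpha_u]\le(e-1)w_u\mathbb E[Q(\theta_u)]$. It follows that
$$\sum_{u\in T}\mathbb E[\alpha_u]+\sum_{v\in V_1}\mathbb E[\beta_v]\le e\gamma\sum_{v\in V_1}\tau_v\le e\gamma\sum_{v\in V_1}r_v.\tag{19}$$

Consider a matching attaining $\nu$. By (17) and (19), its edges at $V_1$ have total weight at most $e\sum_{v\in V_1}r_v$. Each other edge $(u,v)$ has $w_u<\tau_v$, so $w_u\le r_v$ by (18). Therefore, $\nu\le eR$ and $\mathrm{OPT}\le R+\nu\le(e+1)R$.

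**Impossibility.** Take two offline items of weights $1$ and $w<\rho/(1-\rho)$, and one online item adjacent to both. Skipping violates (2), and so does selecting the lighter item, since $w<\rho(1+w)$. The algorithm must select the heavier one. A second online item adjacent only to the heavier item makes the ratio $1/(1+w)$. Letting $w\uparrow\rho/(1-\rho)$ gives the bound $1-\rho$. ∎
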